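# Universal portfolios that contain themselves

Claude

*Autonomous unpublished manuscript*

**Abstract.** High order universal portfolios are built by listing Cover's portfolio as a new asset and repeating Cover's construction. We ask whether a portfolio can remain universal in the market where it is itself listed. No finite order can, and neither can any strategy invariant under permutations of time. However, the equation $U=UP(\mathcal M\cup\{U\})$ has a unique, explicit solution for every nondegenerate prior. For $K$ assets and $T$ steps, we prove that the minimax regret of a fund in the market that includes it is
$$\tfrac{K-1}{2}\ln T+\tfrac12\ln\ln T+O(1).$$
One such solution attains this value without knowing $T$ and without bounds on the prices. In contrast, listing Cover's portfolio raises the minimax regret of the market to $(\frac K2+o(1))\ln T$.

## 1 Motivation and literature review

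The universal portfolio (UP) of Cover (1991) matches the growth rate of the best constant rebalanced portfolio (CRP) on every price sequence. For $K$ assets, the least possible worst-case regret in log-wealth is $\frac{K-1}2\ln T+O(1)$ (Ordentlich and Cover, 1998).

Turinici (2023) proposed to treat the UP as a tradable asset. Adding it to the market and applying the construction again gives $UP^2$, then $UP^3$, and so on. These high order universal portfolios (HOUP) differ from the UP and can depend on the order of the trading days. The same paper observes that the recursion stops for Buy&Hold and for the uniform CRP, but neither strategy is universal.

Listing a fund also changes its benchmark, since investors can now rebalance between the fund and the original assets. This raises three questions:

- Is a HOUP still universal once it is listed?
- Is there a universal portfolio at which the recursion stops?
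- What is the least regret that a fund can guarantee in a market containing itself?

Competing with modifications of one's own decisions is an established idea. Stoltz and Lugosi (2005) use fixed points to do so for portfolios. Chernov et al. (2010) treat experts whose advice depends on the learner's prediction. Cai et al. (2024) study interpolations between the learner's action and a fixed point, with a view to equilibria in non-concave games. The closest algorithm is iProd (Koolen and van Erven, 2015), which averages over learning rates. Our recursion (4) is the iProd rule with CRPs as experts, and we claim no novelty for its form.

These techniques, combined with the classical bound for $K+1$ assets, give regret $\frac K2\ln T+O(1)$ for a listed fund. We know of no better published bound, and of no lower bound beyond the classical $\frac{K-1}2\ln T$. Recent work on moving benchmarks (Zhang et al., 2026) concerns comparators that are not functions of the fund. We close the gap up to an additive constant. Neither known bound is the answer: the extra asset costs exactly $\frac12\ln\ln T+O(1)$.

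Section 2 fixes the notations. Section 3 answers the first two questions and Section 4 the third. Sections 5 and 6 contain a short discussion and the conclusion.

## 2 Listed portfolios: definition and notations

A market $\mathcal M$ has $K\ge2$ assets, with price relatives $f_t\in(0,\infty)^K$ at steps $t=1,\dots,T$. We write $\mathcal S_K$ for the unit simplex, $e_k$ for its vertices, $\mathbf 1$ for the vector of ones and $|\cdot|$ for the Euclidean norm.

A strategy $u$ chooses the allocation $u_t\in\mathcal S_K$ held during step $t$ as a function of $f_1,\dots,f_{t-1}$. Its value is $U_t=\prod_{s\le t}\langle u_s,f_s\rangle$. The universal portfolio $UP_\mu$ with prior $\mu$ is the strategy whose value is the $\mu$-average of the values of the CRPs. We omit $\mu$ when it is uniform. The HOUP are
$$UP^\ell=UP(\mathcal M^\ell),\qquad \mathcal M^\ell=\mathcal M\cup\{UP^1,\dots,UP^{\ell-1}\}.$$
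Each of them is a strategy on the original assets.

We use the following bounds of Cover and Ordentlich (1996, Theorems 1 and 2). In any market with $d$ assets and $n\ge0$ steps,
$$\frac{\text{value of the best CRP}}{\text{value of }UP_\mu}\le\begin{cases}(n+1)^{d-1}&\text{if $\mu$ is uniform},\\ 2(n+1)^{(d-1)/2}&\text{if $\mu$ is Dirichlet}(\frac12,\dots,\frac12).\end{cases}\tag{1}$$

A CRP of $\mathcal M\cup\{U\}$ keeps a fraction $1-\eta$ in the fund $U$, and a fraction $\eta$ in the original assets with proportions $b\in\mathcal S_K$. Its value divided by $U_t$ is
$$G_t(\eta,b)=\prod_{s\le t}\left(1-\eta+\eta\frac{\langle b,f_s\rangle}{\langle u_s,f_s\rangle}\right).\tag{2}$$

**Definition 1 (self-regret).** The self-regret of $u$ in $\mathcal M$ is
$$R_T(u,\mathcal M)=\max_{\eta\in[0,1],\,b\in\mathcal S_K}\ln G_T(\eta,b).$$
The minimax self-regret is $R_T^\star=\inf_u\sup_{\mathcal M}R_T(u,\mathcal M)$.

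Restricting the maximum to $\eta=1$ gives the usual regret.

**Remark 1 (other online strategies).** The exponentiated gradient strategy (Helmbold et al., 1998), with a uniform start and the same step size in both markets, is unchanged by listing. Indeed, suppose that in the enlarged market its weights on the original assets are proportional to $u_t$. Then its return is $\langle u_t,f_t\rangle$, so these weights receive the same multiplicative update as before and stay proportional to $u_{t+1}$. This corrects a statement made without proof in Turinici (2023, Section 2.1). The usual guarantee for this strategy is only of order $\sqrt T$, in bounded markets.

## 3 Theoretical questions

### 3.1 No finite order survives its listing

**Proposition 1.** Let $u$ be either $UP^\ell$, or a strategy whose value $U_T$ is invariant under permutations of $f_1,\dots,f_T$. For all $T\ge T_0$ there is a market with price relatives in $\{1,2\}$ such that $R_T(u,\mathcal M)\ge cT$. The constants $c>0$ and $T_0$ depend only on $K$ and $\ell$ in the first case, and are absolute in the second.

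**Remark 2.** The second case includes $UP_\mu$ for every prior $\mu$. Thus a fund that is to remain universal after listing must break the time permutation symmetry. By the first case, breaking it as the HOUP do is not enough.

*Proof.* Let $n=\lfloor T/2\rfloor$ and $m=\lceil(\frac12+\delta_0)n\rceil$, where $\delta_0\le\frac14$ is a small constant chosen below. Write $m=n/2+\delta n$, so that $\delta\in[\delta_0,2\delta_0]$ for large $T$. The market has $n$ *up* steps $(2,1,\dots,1)$, then $m$ *down* steps $(1,2,\dots,2)$, then flat steps $\mathbf 1$. The final price of asset 1 is $2^n$.

For a strategy $u$, put $\varepsilon_t=1-u_{t,1}$, and let $H(u)$ be the sum of $\varepsilon_t$ over the down steps. Relative to asset 1, the strategy is multiplied by $1-\varepsilon_t/2$ in an up step and by $1+\varepsilon_t$ in a down step. Hence
$$\ln(U_T/2^n)\ge\ln(U_n/2^n)+H(u)/2.\tag{3}$$

Consider a CRP of $\mathcal M^\ell$ with total weight $\beta$ on the assets $2,\dots,K$. The logarithm of its final value divided by $2^n$ is at most
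$$n\ln(1-\beta/2)+m\beta+\max_{j<\ell}H(UP^j)\le 2\delta^2n+\max_{j<\ell}H(UP^j).$$
Here we used $\ln(1-\beta/2)\le-\beta/2-\beta^2/8$, and the maximum is zero when $\ell=1$. The same bound holds for $UP^\ell$, which is an average of these CRPs. By (1), $UP^\ell_n\ge2^n(n+1)^{-(K+\ell-2)}$. So (3) and induction on $\ell$ give, for $u=UP^\ell$,
$$H(u)\le C(\delta^2n+\ln T),$$
where $C$ does not depend on $\delta$.

We next obtain this bound for a permutation invariant $u$. The returns of an allocation in an up step and in a down step add up to 3. Summing $U_T$ over all up/down sequences of length $n+m$, followed by flat steps, therefore gives $3^{n+m}$. With $q=n/(n+m)\in[\frac12,\frac23]$, invariance yields
$$U_T\le 3^{n+m}\binom{n+m}{n}^{-1}\le(T+1)(3q)^n(3-3q)^m.$$
The product $(3q)^n(3-3q)^m$ is the value of a CRP with $\beta=2-3q$. Hence $\ln(U_T/2^n)\le2\delta^2n+\ln(T+1)$. If $\ln(U_n/2^n)<-\delta^2n$, the market that is flat after step $n$ already proves the proposition. Otherwise (3) gives the required bound on $H(u)$.

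Finally, let $r_t=f_{t,2}/\langle u_t,f_t\rangle-1\in[-\frac12,1]$. In a down step, $r_t\ge1-2\varepsilon_t$. Thus
$$\sum_t r_t\ge\delta n-2H(u)\ge\delta n/2$$
when $\delta_0$ is small and $T$ is large. Since $\ln(1+x)\ge x-x^2$ for $x\ge-\frac12$,
$$\ln G_T(\eta,e_2)\ge\eta\delta n/2-2n\eta^2.$$
The choice $\eta=\delta/8$ gives $\delta^2n/32$. ∎

### 3.2 A portfolio at which the recursion stops

We identify priors on the CRPs of $\mathcal M\cup\{U\}$ with laws of $(\eta,b)$.

**Proposition 2.** Let $\mu$ be a prior that is not concentrated on $\{\eta=0\}$. Exactly one strategy satisfies $UP_\mu(\mathcal M\cup\{U\})=U$ in all markets. It is given by
$$u_t=\frac{\mathbb E_\mu[\eta\,b\,G_{t-1}(\eta,b)]}{\mathbb E_\mu[\eta\,G_{t-1}(\eta,b)]},\tag{4}$$
and it satisfies $\mathbb E_\mu G_t=1$ for all $t$. From any initial strategy, the iteration $U^{(j+1)}=UP_\mu(\mathcal M\cup\{U^{(j)}\})$ converges to it at every time and in every market.

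**Remark 3.** For the uniform prior and $U^{(1)}=UP^1$, we have $U^{(2)}=UP^2$. The fixed point is thus what the HOUP construction produces when each new fund replaces its predecessor instead of joining it.

*Proof.* The value of $UP_\mu(\mathcal M\cup\{U\})$ is $U_t\,\mathbb E_\mu G_t$, so the equation means that $\mathbb E_\mu G_t\equiv1$. By (2),
$$\mathbb E_\mu G_t-\mathbb E_\mu G_{t-1}=\frac{\big\langle\mathbb E_\mu[\eta bG_{t-1}]-\mathbb E_\mu[\eta G_{t-1}]\,u_t,\ f_t\big\rangle}{\langle u_t,f_t\rangle}.$$
This vanishes for every $f_t$ exactly when (4) holds. Since $G_{t-1}$ involves only earlier allocations, (4) defines one and only one strategy.

For the iteration, write $u_t^{(j+1)}=A_j+\lambda_ju_t^{(j)}$, where
$$A_j=\frac{\mathbb E_\mu[\eta bG^{(j)}_{t-1}]}{\mathbb E_\mu G^{(j)}_{t-1}},\qquad\lambda_j=1-\frac{\mathbb E_\mu[\eta G^{(j)}_{t-1}]}{\mathbb E_\mu G^{(j)}_{t-1}}.$$
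Suppose, by induction on $t$, that the earlier allocations converge. Then $A_j\to A$ and $\lambda_j\to\lambda\in[0,1)$. Hence $u_t^{(j)}\to A/(1-\lambda)$, which is (4). ∎

By (1), the fixed point for the uniform prior has self-regret at most $K\ln(T+1)$. For the Dirichlet prior the bound is $\frac K2\ln(T+1)+\ln2$. The next section shows that one can do better.

## 4 Minimax results

### 4.1 Upper bound

Let $J$ be the Dirichlet$(\frac12,\dots,\frac12)$ law on $\mathcal S_K$, and let $\nu$ be the arcsine law on $[0,1]$, with density $1/(\pi\sqrt{\eta(1-\eta)})$.

**Proposition 3.** Let $u$ be the strategy (4) for $\mu=\nu\otimes J$, and put $\Lambda=\frac{K-1}2\ln(T+1)$. For every $T\ge1$ and every market,
$$R_T(u,\mathcal M)\le\Lambda+\tfrac12\ln(\Lambda+4)+4.$$

We need two lemmas, one for the average over $b$ and one for the average over $\eta$. Fix $b^\star\in\mathcal S_K$ and set
$$a_t=\frac{\langle b^\star,f_t\rangle}{\langle u_t,f_t\rangle},\qquad g(\eta)=G_T(\eta,b^\star),\qquad\rho_t(\eta)=\frac{\eta a_t}{1-\eta+\eta a_t}.$$

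**Lemma 4.** For every $\eta\in[0,1]$,
$$\int G_T(\eta,b)\,J(db)\ge\frac{g(\eta)}{2\,\big(1+\sum_t\rho_t(\eta)\big)^{(K-1)/2}}.$$

*Proof.* Expand (2) as
$$G_T(\eta,b)=\sum_{I\subset\{1,\dots,T\}}(1-\eta)^{T-|I|}\eta^{|I|}\prod_{t\in I}\frac{\langle b,f_t\rangle}{\langle u_t,f_t\rangle}.$$
Apply (1) to the market made of the steps in $I$. The $J$-average of the term indexed by $I$ is at least its value at $b^\star$ divided by $2(1+|I|)^{(K-1)/2}$.

The terms at $b^\star$, divided by $g(\eta)$, form the law of a random set that contains each $t$ independently with probability $\rho_t(\eta)$. Jensen's inequality for the convex function $x\mapsto(1+x)^{-(K-1)/2}$ gives the result. ∎

The second lemma is a Laplace estimate in the spirit of Koolen and van Erven (2015). It bounds the width of the peak of $g$ in terms of its height alone, whatever $T$ and the $a_t$ are.

**Lemma 5.** Suppose that $g$ attains its maximum $e^L$ over $[0,1]$ at $\eta^\star$, with $L\ge1$. Then
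$$\nu\{\eta\le\eta^\star:\ g(\eta)\ge e^{L-1}\}\ge\frac1\pi\sqrt{\frac{\eta^\star}{2L}}.$$

*Proof.* The function $h(\delta)=L-\ln g((1-\delta)\eta^\star)$ is convex on $[0,1]$, with $h(0)=0$ and $h(1)=L$. Hence $h(\delta)\le\delta L$.

When $\eta^\star<1$ we have a second bound. Put $v_t=1-(1-\eta^\star+\eta^\star a_t)^{-1}$, so that $0<1-v_t\le1/(1-\eta^\star)$. The condition $g'(\eta^\star)=0$ reads $\sum_tv_t=0$. Therefore
$$h(\delta)=\sum_t\psi(\delta v_t),\qquad\psi(v)=-\ln(1-v)-v=v^2\int_0^1\frac{s\,ds}{1-sv}.$$
For $s,\delta\in[0,1]$ and $v<1$, we have $(1-sv)/(1-s\delta v)\le\max(1,1-v)$. It follows that $\psi(\delta v_t)\le\delta^2\psi(v_t)/(1-\eta^\star)$, and so
$$h(\delta)\le\frac{\delta^2L}{1-\eta^\star}.$$

In all cases, $h\le1$ on $[0,\delta_1]$, where $\delta_1=\max\big(1/L,\sqrt{(1-\eta^\star)/L}\big)\le1$. On the interval $[(1-\delta_1)\eta^\star,\eta^\star]$,
$$\eta(1-\eta)\le\eta^\star(1-\eta^\star+\delta_1)\le2\eta^\star L\delta_1^2.$$
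This interval has length $\delta_1\eta^\star$, so its $\nu$-measure is at least the stated amount. ∎

*Proof of Proposition 3.* Let $(\eta^\star,b^\star)$ maximize $G_T$, and let $L=R_T(u,\mathcal M)$. We may assume $L\ge1$, and then $\eta^\star>0$. The identity
$$\eta(1-\eta)(\ln g)'(\eta)=\sum_t(\rho_t(\eta)-\eta)$$
gives $\sum_t\rho_t(\eta^\star)=\eta^\star T$, also when $\eta^\star=1$.

We claim that $\eta^\star T>\frac12$. Otherwise,
$$e^L=\prod_t\frac{1-\eta^\star}{1-\rho_t(\eta^\star)}\le\frac1{1-\eta^\star T}\le2,$$
which contradicts $L\ge1$.

Each $\rho_t$ is nondecreasing. Hence, for $\eta\le\eta^\star$,
$$\Big(1+\sum_t\rho_t(\eta)\Big)^{\frac{K-1}2}\le\sqrt{3\eta^\star T}\,(T+1)^{\frac{K-2}2}\le\sqrt{3\eta^\star}\,e^\Lambda.$$
Proposition 2 and the two lemmas now give
$$1=\mathbb E_\mu G_T\ge\frac{e^{L-1}}{2\sqrt{3\eta^\star}\,e^\Lambda}\cdot\frac1\pi\sqrt{\frac{\eta^\star}{2L}}.$$
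The factors $\sqrt{\eta^\star}$ cancel. Since $\ln(2\sqrt6\,\pi e)<3.75$, we obtain
$$L\le\Lambda+3.75+\tfrac12\ln L.$$
As $\frac12\ln L\le L/5$, this implies $L\le\frac54(\Lambda+4)$. Substituting this bound in $\ln L$ ends the proof. ∎

### 4.2 Lower bound

The term $\frac12\ln\ln T$ cannot be removed, even if the horizon is known and the price moves are small.

**Proposition 6.** Fix $\gamma>0$. There are constants $C$ and $T_0$, depending only on $K$ and $\gamma$, with the following property. For every $T\ge T_0$ and every strategy $u$, some market with price relatives in $\{1,1+\gamma\}$ satisfies
$$R_T(u,\mathcal M)\ge\tfrac{K-1}2\ln T+\tfrac12\ln\ln T-C.$$
Together with Proposition 3, this gives
$$\boxed{R_T^\star=\tfrac{K-1}2\ln T+\tfrac12\ln\ln T+O(1).}$$

**Remark 4.** Let the market be generated by a mixture of the fund and a CRP $b$. The weight $\eta$ is visible only through the differences $b-u_t$. A good fund must learn $b$, and while it learns, $\sum_t|b-u_t|^2$ grows like $\ln T$. Thus $\eta$ can be estimated to within $(\ln T)^{-1/2}$, and the fund pays for this precision. The difficulty is that the statistical model depends on the unknown strategy $u$.

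We use a standard counting argument from universal coding (Rissanen, 1984; Shtarkov, 1987).

**Lemma 7.** Let $(P_\theta)$ be a measurable family of laws on a finite set. Draw $\theta$ from a law $\omega$ and then $Y$ from $P_\theta$. For any measurable sets of parameters $B(y)$,
$$\mathbb P(\theta\in B(Y))\le\max_y\omega(B(y))\cdot\sum_y\sup_\theta P_\theta(y).$$

*Proof.* The left side equals $\sum_y\int_{B(y)}P_\theta(y)\,\omega(d\theta)$. ∎

*Proof of Proposition 6.* To $y\in\{1,\dots,K\}^T$ associate the market $f_t=\mathbf 1+\gamma e_{y_t}$. For $\theta=(\eta,b)$, put
$$\kappa=\frac\gamma{K+\gamma},\qquad q_t=\frac{\mathbf 1+\gamma u_t}{K+\gamma},\qquad p_t^\theta=q_t+\kappa\eta(b-u_t).$$
Both $q_t$ and $p_t^\theta$ are probability vectors, with entries at least $1/(K+\gamma)$. Taken as conditional laws of $y_t$, they define laws $Q$ and $P_\theta$, and
$$G_t(\theta)=P_\theta(y_1,\dots,y_t)/Q(y_1,\dots,y_t).$$

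Let $R$ be the largest self-regret of $u$ in these markets. Then $P_\theta\le e^RQ$, so $\sum_y\sup_\theta P_\theta(y)\le e^R$. We may assume $R\le K\ln T$, since otherwise there is nothing to prove. All constants and limits below are uniform over such strategies.

Let $\omega$ be the uniform law on $[\frac12,1]\times\mathcal S_K$, and draw $(\theta,Y)$ as in Lemma 7. Set $n=\lfloor T^{1/3}\rfloor$ and
$$M_s(\theta)=\sum_{t\le s}(e_{y_t}-p_t^\theta),\qquad D_s(b)=\sum_{t\le s}|b-u_t|^2,\qquad N(\theta)=\sum_{t\le n}\langle b-u_t,\,e_{y_t}-p_t^\theta\rangle.$$
For fixed $y$ and $\eta$, the vector $M_s$ equals a constant minus $\kappa\eta s\,b$. Consequently,
$$\text{the set }\{b:|M_s(\eta,b)|\le x\}\text{ has uniform measure at most }C(x/s)^{K-1}.\tag{5}$$

The proof has three steps: moment bounds (A), a lower bound on $D_n$ (B), and a volume estimate (C).

**Step A.** Given $\theta$, both $M_s$ and $N$ are sums of martingale differences. Hence $\mathbb E|M_s|^2\le s$ and $\mathbb EN^2\le\mathbb ED_n$. Pinsker's inequality gives
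$$\frac{\kappa^2}8\,\mathbb ED_T\le\mathbb E\sum_t\mathrm{KL}(p_t^\theta\,\|\,q_t)=\mathbb E\ln G_T(\theta)\le R.$$
So $\mathbb ED_T$ and $\mathbb EN^2$ are at most $C\ln T$.

**Step B.** We show that $D_n\ge c\ln T$ with probability tending to one. Let
$$B_0(y)=\{\theta:\ |M_n(\theta)|\le n^{2/3},\ G_n(\theta)\le n^{1/4}\}.$$
By (5),
$$\mathbb P(\theta\in B_0(Y))=\sum_{y_1,\dots,y_n}Q(y_1,\dots,y_n)\int_{B_0(y)}G_n\,d\omega\le Cn^{\frac14-\frac{K-1}3}\longrightarrow0.$$
Also $\mathbb P(|M_n|>n^{2/3})\le n^{-1/3}$. Therefore $\ln G_n(\theta)>\frac14\ln n$ with probability tending to one.

Now $\ln G_n(\theta)$ is the sum of the terms $\xi_t=\ln(p^\theta_{t,Y_t}/q_{t,Y_t})$. The lower bound on the entries of $p^\theta_t$ and $q_t$ gives $|\xi_t|\le\gamma|b-u_t|$. It also bounds the conditional mean of $\xi_t$:
$$\mathrm{KL}(p_t^\theta\,\|\,q_t)\le(K+\gamma)|p_t^\theta-q_t|^2\le\gamma|b-u_t|^2.$$
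Thus $\ln G_n(\theta)\le Z+\gamma D_n$, where $Z$ is a sum of martingale differences with $\mathbb EZ^2\le\gamma^2\mathbb ED_n\le C\ln T$. By Chebyshev's inequality, $Z\le\frac18\ln n$ with probability tending to one. So $D_n\ge(\ln n)/(8\gamma)\ge c\ln T$ with probability tending to one.

**Step C.** Let $B(y)$ be the set of $\theta\in[\frac12,1]\times\mathcal S_K$ such that
$$|M_T|\le A\sqrt T,\qquad D_T\le A\ln T,\qquad|N|\le A\sqrt{\ln T},\qquad D_n\ge c\ln T.$$
By steps A and B, $\mathbb P(\theta\in B(Y))\ge\frac12$ for a large constant $A$ and all large $T$.

Take $(\eta,b)$ and $(\eta',b')$ in $B(y)$. Then
$$T|b-b'|^2\le2D_T(b)+2D_T(b')\le4A\ln T.$$
Each summand of $N$ is Lipschitz in $b$ with an absolute constant. Hence, for large $T$,
$$|N(\eta',b')-N(\eta',b)|\le Cn|b-b'|\le1.$$
On the other hand,
$$N(\eta,b)-N(\eta',b)=\kappa(\eta'-\eta)D_n(b).$$
It follows that
$$|\eta-\eta'|\le\frac{2A\sqrt{\ln T}+1}{\kappa c\ln T}.$$

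So $\eta$ is confined to an interval of length $C/\sqrt{\ln T}$. For each $\eta$ in it, (5) applies with $s=T$ and $x=A\sqrt T$. Therefore
$$\omega(B(y))\le CT^{-(K-1)/2}(\ln T)^{-1/2}.$$
Lemma 7 gives $\frac12\le Ce^RT^{-(K-1)/2}(\ln T)^{-1/2}$, as required. ∎

### 4.3 Listing Cover's portfolio instead

One might suspect that every universal fund is cheap to list, because it is made of the original assets. This is false. In the market $\mathcal M^2$ that defines $UP^2$, the new asset costs a full dimension, whatever strategy the investor uses.

**Proposition 8.** The minimax regret against the best CRP of $\mathcal M\cup\{UP^1\}$ is $(\frac K2+o(1))\ln T$.

*Proof.* The upper bound is (1) with $d=K+1$.

For the lower bound, suppose that a strategy has regret at most $R$ in all markets. In the markets $f_t=e_{y_t}+\delta\mathbf 1$, its final values sum over $y$ to $(1+K\delta)^T$. As $\delta\to0$, the allocation of $UP^1$ tends to Laplace's rule
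$$u_t=\frac{\mathbf 1+\sum_{s<t}e_{y_s}}{K+t-1}.$$
Hence $e^R\ge\sum_y\sup_\theta P_\theta(y)$, where $P_\theta$ now has conditional laws $p_t^\theta=(1-\eta)u_t+\eta b$. These laws are variants of the elephant random walk, and we use the martingale normalization familiar from that model (Bercu, 2018).

Fix $\varepsilon\in(0,\frac18)$, and let $\omega$ be uniform on $\{\eta\in[\varepsilon,2\varepsilon],\ b_1\le\frac12\}$. Constants may now depend on $\varepsilon$. Choose $\zeta>0$ with $(1+\zeta)e^{-\varepsilon/4}<1-\zeta$, and an integer $n_0\ge\max(3K,64/\zeta^2)$.

Condition on $\theta$ and on the event $y_1=\dots=y_{n_0-1}=1$, which has probability at least $(2K)^{-n_0}$. Put
$$X_t=u_{t,1}-b_1,\qquad\alpha_t=\prod_{s=n_0}^{t-1}\Big(1-\frac\eta{K+s}\Big).$$
Then $X_{n_0}\ge\frac14$, and Bernoulli's inequality gives $\alpha_t\ge(n_0/t)^\eta$.

Since $u_{t+1}=u_t+(e_{y_t}-u_t)/(K+t)$, the process $(X_t/\alpha_t)_{t\ge n_0}$ is a martingale. The variances of its increments sum to at most
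$$\sum_{j>n_0}j^{-2}(j/n_0)^{1/2}\le2/n_0.$$
By the maximal inequality, with conditional probability at least $\frac12$,
$$|X_t/\alpha_t-X_{n_0}|\le\zeta X_{n_0}\qquad\text{for all }t\ge n_0.$$

Let $h=\lfloor T/3\rfloor\ge n_0$. For $h<t\le2h$ we have $\alpha_{t+h}\le e^{-\varepsilon/4}\alpha_t$. On the event above, this gives $X_t-X_{t+h}\ge c\alpha_t$. Hence, with unconditional probability at least some $c'>0$,
$$\Delta(y):=\sum_{h<t\le2h}(u_{t,1}-u_{t+h,1})\ge cT^{1-2\varepsilon}.\tag{6}$$

Define $M_s(\theta)=\sum_{t\le s}(e_{y_t}-p^\theta_t)$ as before. Let $B(y)$ be empty if (6) fails. Otherwise, let it consist of the $\theta$ in the support of $\omega$ for which $|M_h|$, $|M_{2h}|$ and $|M_{3h}|$ are at most $A\sqrt T$. For large $A$,
$$\mathbb P(\theta\in B(Y))\ge c'-3/A^2\ge c'/2.$$

The first coordinate of $2M_{2h}-M_h-M_{3h}$ equals a function of $y$ minus $(1-\eta)\Delta(y)$, because the terms in $b$ cancel. On $B(y)$, the parameter $\eta$ therefore lies in an interval of length $CT^{2\varepsilon-1/2}$. For each such $\eta$, the bound on $M_h$ confines $b$ to a set of measure at most $CT^{-(K-1)/2}$, as in (5).

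Lemma 7 gives $e^R\ge cT^{K/2-2\varepsilon}$. Since $\varepsilon$ is arbitrary, the result follows. ∎

## 5 Computation and discussion

The fixed point requires no iteration over orders. One can sample $n_S$ pairs $(\eta,b)$ from the prior and update their weights (2). Formula (4) then takes $O(n_SK)$ operations per step, as for a Monte Carlo version of Cover's portfolio. Proposition 3 concerns the exact integrals, and no numerical experiments are reported here.

A two-step example places the fixed point next to the HOUP. For $K=2$ and uniform priors, the value at time 2 has the form
$$c\,(f_{1,1}f_{2,1}+f_{1,2}f_{2,2})+(\tfrac12-c)(f_{1,1}f_{2,2}+f_{1,2}f_{2,1}).$$
Turinici (2023) found $c=1/3$ for $UP^1$ and $c=23/72$ for $UP^2$. Formula (4) gives $c=5/16$ for the fixed point.

## 6 Conclusion

Every HOUP, and every permutation invariant strategy, can be beaten by an exponential factor once it is listed. A universal portfolio that holds its own shares avoids this and stops the high order recursion. With the prior $\nu\otimes J$, its self-regret is minimax up to an additive constant. That minimax value exceeds the classical one by $\frac12\ln\ln T+O(1)$, whereas listing Cover's portfolio adds $(\frac12+o(1))\ln T$. We have not determined the additive constant, nor the effect of transaction costs.
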